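\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{A note on universally stabilizing reinforcement learning in deterministic quasianalytic environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability guarantees in reinforcement learning rest on prior knowledge, such as a model, a nominal stabilizer or a bound on the neural network errors.
We ask when all of this can be dispensed with.
We consider deterministic continuous-time control-affine environments with a well-posed optimal control problem, and measure their regularity on the Denjoy--Carleman scale.
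A single agent stabilizes all such environments of a given class if and only if the class is quasianalytic.
Thus it is possible for analytic environments and impossible for every larger Gevrey class.
The agent observes only its stage cost and knows neither the dynamics nor the state dimension.
With exact observations, it comes within any prescribed factor greater than one of the optimal cost on its first run.
If the environment obeys a known growth bound, which may be arbitrarily fast and shifted by an unknown constant, then finitely many inexact samples per bounded time interval and two coarse alarms suffice to stabilize it on top of an arbitrary actor.
The converse holds even for randomized agents that see the state and for quadratically bounded value functions.
Finally, arbitrarily weak Brownian noise in the dynamics rules out a universal agent already for a one-parameter analytic family in the plane.
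The positive results are existence theorems and give no bound on the sampling effort.
\end{abstract}

\section{Introduction}

\subsection{Brief overview of the setting}

An online agent has to keep an unknown environment stable while it is still learning to control it.
We study this task for environments
\begin{equation}
\label{eqn:sys}
\dot x=f(x)+g(x)u,\quad y=q(x),\quad x\in\R^n,\ u\in\U,
\end{equation}
with smooth $f,g,q$.
The set $\U\subseteq\R^m$ is closed and convex, and contains a closed ball of radius $r_0>0$ about zero, so input saturation is allowed.
The stage cost, the total cost and the value function are
\[
\rho=q(x)+|u|^2,\quad J=\int_0^\infty\rho\dd t,\quad V(x_0)=\inf_u J.
\]
Inputs are locally square integrable, and $J=\infty$ if the state escapes in finite time.

We call the environment \textit{well posed} if $f(0)=0$, $q$ is positive definite and radially unbounded, $V$ is finite, and $V(x)\to0$ as $x\to0$.
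This is weaker than the usual requirement of a continuously differentiable value function.
Neither forward completeness nor a continuous stabilizing policy is assumed.

An \textit{agent} is a causal rule that selects the input from its observations and gives a unique closed-loop solution in the environments under consideration.
An \textit{actor} is any source of a $\U$-valued input, for instance a neural network that is being trained.
A \textit{supervisor} is an agent that at each instant either passes the actor's input on or replaces it.
The difference between the applied and the proposed input plays the role of a robustifying term.

\subsection{Brief overview of stabilizing designs}

Three groups of results are relevant here.

The first group adds a stabilizing mechanism to a learning agent.
Vamvoudakis et al.\ \cite{vmh} proposed a robustifying term to compensate for network errors.
Osinenko, Yaremenko and Osokin \cite{note} found a flaw in its analysis.
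Other guarantees rely on a nominal stabilizer \cite{calf}, on a known model and a feasibility condition \cite{os26}, on a drift condition for every policy in use \cite{neorl}, or on a model class with persistence of excitation \cite{mhj}.

The second group is universal adaptive control.
M{\aa}rtensson \cite{mar} showed that very little prior knowledge is needed to stabilize a linear plant.
Miller \cite{miller} used fast probing to obtain near-optimal cost over a compact set of linear plants.
Nonlinear counterparts search a known family of candidate stabilizers \cite{pomet,li}, or use a known parametrization of the plant together with nominal controllers \cite{kk,ho}.
Limits of feedback under nonparametric uncertainty were found in discrete time by Xie and Guo \cite{xg}.

The third group, which is closest to our method, concerns universal inputs.
Sussmann \cite{suss} showed that one input separates all distinguishable states of an analytic system, and Sontag \cite{son81} studied regulation of a known system by first observing and then steering.
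Sontag and Wang \cite{sw} constructed an input that is universal for all analytic systems at once.
Lemma~\ref{lem:probe} adapts their idea to quasianalytic classes.
In the analytic case, Theorem~\ref{thm:exact} is a short step from these works.
Our main contributions are stabilization from finite inexact data and the converse.

\subsection{Issue with prior knowledge}

The authors of \cite{note} trace the difficulty to the fact that the approximation quality of the networks is unknown beforehand.
They also ask that a stabilizing measure interfere little with the actor, and their stochastic critic analysis has to assume closed-loop stability.
This raises the following question.
\textit{Can stability be guaranteed with no model, no stabilizer, no Lyapunov function and no assumption on the networks?}

The answer depends on regularity.
A \textit{weight} is a sequence $M_\ell=\ell!\,\mu_\ell$, where $\mu_0=1$ and $(\mu_\ell)$ is nondecreasing and log-convex.
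In particular,
\begin{equation}
\label{eqn:super}
\mu_i\mu_j\le\mu_{i+j}.
\end{equation}
A smooth function $h$ is of class $C\{M\}$ if, on every compact set, there is an $A$ with
\[
|\partial^\alpha h|\le A^{|\alpha|+1}M_{|\alpha|}\quad\text{for all }\alpha .
\]
These functions form an algebra that contains the polynomials.
An environment is of class $C\{M\}$ if all components of $f,g,q$ are.
The weight is \textit{quasianalytic} if
\begin{equation}
\label{eqn:qa}
\sum_{\ell}M_\ell/M_{\ell+1}=\infty .
\end{equation}
The choice $\mu_\ell=1$ gives the analytic functions and satisfies \eqref{eqn:qa}.
The Gevrey choices $\mu_\ell=(\ell!)^s$, $s>0$, violate it.

We use the Denjoy--Carleman theorem \cite[Sec.~1.3]{hor} in the following form.
Under \eqref{eqn:qa}, a $C\{M\}$ function on an interval is identically zero if it vanishes with all derivatives at one point.
If \eqref{eqn:qa} fails, there is a nonzero compactly supported $C\{M\}$ function on $\R$.

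We show that, for well-posed environments \eqref{eqn:sys} of class $C\{M\}$ and unrestricted dimension, the answer to the question is positive exactly when \eqref{eqn:qa} holds (Corollary~\ref{cor:iff}).
To our knowledge, no earlier stabilizer covers even all well-posed polynomial environments of unknown degree and dimension.
For stochastic environments, the answer is negative even in the analytic class (Theorem~\ref{thm:noise}).

\section{Probe design}

An \textit{instance} is a triple $(f,g,q)$ of class $C\{M\}$, in any dimension and with $q\ge0$ radially unbounded, together with an initial state.
Its \textit{response} to an input is the signal $y$ on the maximal interval of existence.

We first build one input whose response, on any initial interval, determines all other responses.
List the $\R^m$-valued polynomials $v$ with rational coefficients and $|v(0)|<r_0$ as $v_1,v_2,\dots$, repeating each infinitely often.
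Choose $s_j>0$ with $s_{j+1}\le s_j/2$ and $|v_j|\le r_0$ on $[0,s_j]$.
The \textit{probe} is
\[
\pi(t):=v_j(t-s_j)\quad\text{for }t\in[s_j,2s_j),
\]
and $\pi(t):=0$ elsewhere.

\begin{lem}
\label{lem:probe}
Let $M$ be quasianalytic.
If the responses of two instances to $\pi$ agree on some $[0,\tau]$, $\tau>0$, then their responses to every $\R^m$-valued input have the same interval of existence and coincide.
\end{lem}

\begin{IEEEproof}
Mark the second instance by a tilde.
For a smooth input $v$ applied at a state $x$, repeated differentiation gives
\[
y^{(\ell)}(0)=\Phi_\ell\big(x;v(0),\dots,v^{(\ell-1)}(0)\big),
\]
where $\Phi_\ell$ is continuous in $x$ and polynomial in the other arguments.
Fix a listed $v$ and compare right derivatives at the times $s_j<\tau$ with $v_j=v$.
Letting $j\to\infty$ shows that $\Phi_\ell(x_0;\cdot)$ and $\tilde\Phi_\ell(\tilde x_0;\cdot)$ agree at the jet of $v$.
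These jets are dense in an open set, so the two polynomials are equal.
Hence, for every polynomial input $v$, the difference $y-\tilde y$ vanishes at $t=0$ with all derivatives.

Next, $y$ is then of class $C\{M\}$ in time.
This is classical (cf.\ \cite{kom}), and we recall the majorant argument.
The field $F=(f+gv,1)$ in the variables $\xi=(x,t)$ is of class $C\{M\}$, and $y^{(\ell)}=(F\cdot\nabla)^\ell q$.
This expression is a sum, with positive coefficients, of products of derivatives of $q$ and of the components of $F$, and the orders in each product add up to $\ell$.
Let $A$ be a common constant for these functions on a compact piece of the trajectory.
Replace each of them by $A/(1-A\sum_i\xi_i)$, whose derivatives at zero are $A^{|\alpha|+1}|\alpha|!$.
By \eqref{eqn:super}, $|y^{(\ell)}|$ is at most $\mu_\ell$ times the resulting expression at $\xi=0$.
The latter is at most $C^{\ell+1}\ell!$, because solutions of analytic differential equations are analytic.

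The Denjoy--Carleman theorem now gives $y=\tilde y$ on the common interval of existence for polynomial inputs.
Approximation in $L^1$ on compact intervals extends this to all inputs.
The intervals of existence agree, since a finite escape makes the response unbounded.
\end{IEEEproof}

\section{New result: a universal agent}

We need two elementary consequences of well-posedness.

\begin{lem}
\label{lem:basic}
In a well-posed environment:
\begin{enumerate}[(a)]
\item for every $r>0$ there is $c(r)>0$ such that a piece of trajectory meeting both $\{|x|\le r\}$ and $\{|x|\ge2r\}$ costs at least $c(r)$; consequently, $J<\infty$ implies $x(t)\to0$, and $V(x)>0$ for $x\ne0$;
\item for every $x$ and $\eta>0$ there is $Y$ such that from each state near $x$ some input has total cost at most $V(x)+\eta$ and keeps $y\le Y$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
On $r\le|x|\le2r$, the function $q$ is bounded away from zero, so $|\dot x|\le C(1+|u|)\le C_r\rho$.
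Take $c(r)=r/C_r$.
A trajectory of finite cost visits $\{|x|\le r\}$ at arbitrarily late times, and its remaining cost is eventually below $c(r)$.
This proves (a).

For (b), choose $r\le1$ with $V<\min\{\eta/3,c(1)\}$ on the ball of radius $r$.
Follow an input of cost at most $V(x)+\eta/3$ until the state is in the interior of that ball.
From nearby states, the same input reaches the ball within a fixed bounded set and at cost at most $V(x)+2\eta/3$.
Continue with an input of cost below $\min\{\eta/3,c(1)\}$.
By (a), it keeps the state in the ball of radius $2$.
\end{IEEEproof}

\begin{thm}
\label{thm:exact}
Let $M$ be quasianalytic and $\eta>0$.
Suppose that $y$ is observed exactly and continuously.
\begin{enumerate}[1)]
\item One agent achieves
\begin{equation}
\label{eqn:opt}
J\le(1+\eta)V(x_0)
\end{equation}
in every well-posed environment of class $C\{M\}$, in any dimension and from any $x_0$.
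The origin is Lyapunov stable and globally attractive.
\item For each budget $B$, one supervisor does the following for every actor, whenever in addition $V$ is continuous and radially unbounded and $V(x_0)<B$.
It probes for a time at most $\eta$.
It then leaves the actor untouched for as long as a total cost below $B$ remains attainable.
It guarantees $J\le B+\eta$ and $x(t)\to0$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1) If $y(0)=0$, apply $u\equiv0$.
Otherwise begin with $\pi$.
By Lemma~\ref{lem:probe}, the germ of $y$ at $t=0$ determines the cost of every input, and hence $V(x_0)$.
It therefore determines the set of inputs that agree with $\pi$ on some initial interval and satisfy \eqref{eqn:opt}.
This set is nonempty by Lemma~\ref{lem:basic}(b), since $V(x_0)>0$.
Assign one of its members to each such germ, and assign $\pi$ to all other germs.

The rule is causal, because $y|_{[0,t]}$ determines the germ for every $t>0$.
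The closed-loop solution is unique, because every assigned input begins with $\pi$ and so produces the same germ.
Attractivity and stability follow from \eqref{eqn:opt}, Lemma~\ref{lem:basic}(a) and the continuity of $V$ at zero.

2) Begin with $\pi$.
The germ and the past input determine
\[
Q(t):=\int_0^t\rho\dd s+V(x(t)),
\]
the infimum of the total costs still attainable.
It is continuous, and $Q(0)<B$.
Stop probing while $Q<B$ and before time $\eta$.
Pass the actor's input on until $Q=B$, and then apply an input that is optimal up to $\eta$.
If $Q$ never reaches $B$, the state is bounded and $J\le B$.
In both cases Lemma~\ref{lem:basic}(a) applies.
\end{IEEEproof}

Part 2) is a precise form of minimal interference: no supervisor that keeps the cost below $B$ could let the same run continue any longer.
However, these agents use arbitrarily fine details of the signal $y$.
We remove this dependence next.

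\section{New result: stabilization from inexact samples}

\subsection{Supervisor design}

Fix a \textit{gauge}, that is, any continuous increasing function $a:[0,\infty)\to[0,\infty)$.
A triple $(f,g,q)$ with $q\ge0$ has \textit{index at most $k$} if $n\le k$ and, for all $x$, all $\alpha$ and all components $h$ of $f,g,q$,
\begin{equation}
\label{eqn:index}
\begin{aligned}
|\partial^\alpha h(x)|&\le a(|x|+k)^{|\alpha|+1}M_{|\alpha|},\\
|x|&\le a(q(x)+k).
\end{aligned}
\end{equation}
The supervisor knows $\U$, $M$ and $a$, but not the index.
For example, take $M_\ell=\ell!$ and $a(s)=e^s$.
Then the index is finite whenever $q$ is a positive definite quadratic form and $f,g$ are polynomials in $x_i,\sin x_i,\cos x_i$, whatever their dimension, degree and coefficients.

The supervisor has two kinds of sensors.
It may \textit{read} $y$ at a chosen instant with a chosen tolerance $\delta>0$, and the error is arbitrary within this tolerance.
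It may also set an \textit{alarm} at a level $\lambda$, on $y$ or on the cost accumulated since a chosen instant.
An alarm does not fire before its signal reaches $\lambda$, and has fired by the time the signal is at least $2\lambda$.

A \textit{step input} is piecewise constant with finitely many pieces.
The following lemma replaces the germ by a finite experiment.

\begin{lem}
\label{lem:finite}
Let $M$ be quasianalytic, and let $\K$ be the set of instances of index at most $k$ with $q(x_0)\le L$.
For all $T,Y,\eta>0$ and all sufficiently small $\tau>0$, there are a step input $\bar\pi$ on $[0,\tau]$ with $|\bar\pi|\le r_0$, a finite set $S\subset(0,\tau]$ and $\delta>0$ with the following property.

Let the responses of $e,\tilde e\in\K$ to $\bar\pi$ differ by at most $2\delta$ on $S$.
Let $u$ be an input on $[0,T']$, $T'\le T$, with $\int|u|^2\le Y$, under which the response of $e$ stays at most $Y$.
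Then the response of $\tilde e$ to $u$ exists on $[0,T']$ and is within $\eta$ of that of $e$.
\end{lem}

\begin{IEEEproof}
By \eqref{eqn:index} and the Arzel\`a--Ascoli theorem, every sequence in $\K$ has a subsequence along which the dimension is constant, the initial states converge, and $f,g,q$ converge locally uniformly with all derivatives.
The limit lies in $\K$.

We use a closure property.
Let $e_j\to e$ in this sense, let $u_j\to u$ weakly in $L^2$, and let $t_j\to t_\infty$.
Suppose the corresponding trajectories stay in a fixed ball on $[0,t_j]$.
Frozen after $t_j$, they are uniformly $\frac12$-H\"older.
Since the input enters affinely, every uniform limit solves the integral equation of $e$ with input $u$ on $[0,t_\infty]$.
By uniqueness, the trajectories converge uniformly to that solution.

Take $\tau$ so small that inputs bounded by $r_0$ keep all members of $\K$ in a fixed ball on $[0,\tau]$.
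Let $\bar\pi_j\to\pi$ in $L^2[0,\tau]$ be step inputs bounded by $r_0$.
Put $S_j=\{\tau i/j:1\le i\le j\}$ and $\delta_j=1/j$.
Suppose the property fails for every $j$, with witnesses $e_j,\tilde e_j,u_j$, and extend $u_j$ by zero to $[0,T]$.
There is a first time $t_j$ at which the responses to $u_j$ differ by at least $\eta$, because an escape would make a response unbounded.
Up to $t_j$ both responses are at most $\max\{L,Y+\eta\}$, so both states stay in a fixed ball by \eqref{eqn:index}.

Pass to a subsequence along which $e_j,\tilde e_j,t_j$ converge and $u_j$ converges weakly to some $u$.
By the closure property, the limiting instances have the same response to $\pi$ on $[0,\tau]$, while their responses to $u$ differ by at least $\eta$ at $t_\infty$.
This contradicts Lemma~\ref{lem:probe}.
\end{IEEEproof}

For $k\ge2$, put
\[
L_k=4^k,\qquad\eps_k=2^{-k^2},\qquad T_k=1+L_k/\eps_k .
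\]
Let $\K_k$ consist of the instances of index at most $k$ with $q(x_0)\le L_k$.
Apply Lemma~\ref{lem:finite} to $\K_k$ with $T=T_k$, $Y=2L_k$ and $\eta=\eps_k/T_k$, and call the results $\tau_k,\pi_k,S_k,\delta_k$.
Take $\tau_k<1$ so small that, for every member of $\K_k$, an input bounded by $r_0$ on $[0,\tau_k]$ changes $x$ and $y$ by at most $\eps_k$ and costs at most $\eps_k$.

A \textit{plan} for $e\in\K_k$ is a $\U$-valued step input on some $[0,T]$, $1\le T\le T_k$, that begins with $\pi_k$ and, applied to $e$, satisfies
\begin{equation}
\label{eqn:plan}
\int_0^T\rho\dd t\le L_k,\quad\max_{[0,T]}y\le L_k+1,\quad y(T)\le3\eps_k .
\end{equation}

The supervisor runs through stages $k=k_0,k_0+1,\dots$, where $k_0\ge2$.
Throughout stage $k$, an alarm on $y$ is set at $2L_k$.
Any alarm ends the stage at once.
The steps of the stage are as follows.
\begin{enumerate}[S1)]
\item Apply $\pi_k$ and read $y$ on $S_k$ with tolerance $\delta_k$.
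\item Select $\hat e\in\K_k$ that matches the readings within $\delta_k$, and a plan for $\hat e$ whose cost is within $\eps_k$ of the infimum over its plans.
If there is no such $\hat e$, or it has no plan, end the stage.
\item Apply the rest of the plan.
\item Pass the actor's input on, with an alarm at $2^{-k}$ on the cost accumulated in this step.
\end{enumerate}
Time zero is the instant at which the supervisor is switched on.

\subsection{Stability analysis}

\begin{thm}
\label{thm:sampled}
Let $M$ be quasianalytic, and let the following conditions hold:
\begin{enumerate}[(a)]
\item the environment is well posed;
\item its index is finite.
\end{enumerate}
Then, for every initial state, actor and admissible behavior of the sensors:
\begin{enumerate}[1)]
\item the solution exists for all $t\ge0$, every bounded time interval contains finitely many stages, and $x(t)\to0$;
\item if $k_0\ge1/y(0)$ is chosen, with $u\equiv0$ when $y(0)=0$, the origin is Lyapunov stable, uniformly in the actor.
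\end{enumerate}
Suppose in addition that
\begin{enumerate}[(c)]
\item $q(x)\ge|x|^p$ and $V(x)\le|x|^{1/p}$ near the origin, for some unknown $p\ge1$.
\end{enumerate}
Then:
\begin{enumerate}[1),start=3]
\item $J<\infty$, and, for each environment and $x_0$, $J\to V(x_0)$ as $k_0\to\infty$, uniformly in the actor;
\item if, from some time on, the actor left alone would incur cost at most $|x|^{1/p}$ from every $x$ in a fixed neighborhood of the origin, then the supervisor stops intervening after a finite time.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The alarms give $y\le\max\{L_k,y(0)\}$ at the start of stage $k$, and they prevent an escape within a stage.
Call stage $k$ \textit{reliable} if the true environment, with its state at the start of the stage, lies in $\K_k$, and the readings meet their tolerance.
By (b), all stages with large $k$ are reliable.

\textit{Step 1: a reliable stage.}
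No alarm fires in S1, and some $\hat e$ exists, since the true instance matches the readings.
Lemma~\ref{lem:finite} applies to $\hat e$ and the true instance in either order.
For the inputs it covers, their outputs and their costs differ by at most $\eps_k$.
If a plan is selected, the true output therefore stays below $2L_k$.
The plan is completed, takes at least one unit of time, and ends with
\begin{equation}
\label{eqn:end}
y\le4\eps_k .
\end{equation}

We claim the following.

\smallskip
\noindent$(*)$ \textit{Suppose that, from the state reached after S1, some input has total cost at most $C\le L_k-1$ and keeps $y\le L_k$.
Then a plan is selected, and S1--S3 cost at most $C+5\eps_k$.}
\smallskip

Indeed, append that input to $\pi_k$.
Since $T_k-1=L_k/\eps_k$, there is $T\in[1,T_k]$ with $y(T)\le\eps_k$.
Truncate at $T$, and replace the appended part by its averages over a fine partition.
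The averages lie in $\U$ and converge in $L^2$.
We obtain a step input with true cost at most $C+2\eps_k$, with $y\le L_k+\eps_k$, and with $y(T)\le2\eps_k$.
For $\hat e$ it satisfies \eqref{eqn:plan} and costs at most $C+3\eps_k$.
The selected plan thus costs at most $C+4\eps_k$ for $\hat e$, and at most $C+5\eps_k$ in the true environment.

\textit{Step 2: trapping.}
Fix $r>0$.
Choose $s\in(0,r/3)$ with $V<c(r)/2$ on $\{|x|\le3s\}$.
Choose $k(r)$ such that, for all $k\ge k(r)$,
\begin{gather*}
\eps_k\le s,\qquad5\eps_k<c(r)/2,\qquad2^{1-k}<c(s),\\
\{q\le4\eps_k\}\subseteq\{|x|\le s\},\quad L_k\ge1+c(r)+\max_{|x|\le2r}q .
\end{gather*}
Consider a reliable stage $k\ge k(r)$.
If it selects a plan, then S4 starts in $\{|x|\le s\}$ by \eqref{eqn:end}.
As S4 costs at most $2^{1-k}$, it stays in $\{|x|<2s\}$ by Lemma~\ref{lem:basic}(a).

If the stage starts in $\{|x|\le2s\}$, then $|x|\le3s$ after S1.
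From there, some input costs less than $c(r)/2$, and it stays in $\{|x|<2r\}$.
By $(*)$, a plan is selected and S1--S3 cost less than $c(r)$, so they also stay in $\{|x|<2r\}$.

By induction, once a stage $k\ge k(r)$ starts in $\{|x|\le2s\}$ and all stages from $k$ on are reliable, each of them selects a plan and $|x|<2r$ forever.

\textit{Step 3: convergence and stability.}
If there are finitely many stages, the last one has an infinite step S4 of finite cost, and $x(t)\to0$ by Lemma~\ref{lem:basic}(a).

Suppose there are infinitely many.
If only finitely many selected a plan, all later stages would consist of probes.
These move the state by at most $\eps_k$ each, so it would converge to some $x_\infty$.
Lemma~\ref{lem:basic}(b) at $x_\infty$ and $(*)$ would then force a plan for large $k$, a contradiction.
Hence plans are selected for arbitrarily large $k$, and Step~2 applies for every $r$.
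All late stages last at least one unit of time, and $x(t)\to0$.
This proves 1).

Under the choice in 2), if $x_0\neq0$ is small enough, then all stages are reliable, $k_0\ge k(r)$ and $|x_0|\le2s$.
Step~2 gives $|x(t)|<2r$ for all $t$.

\textit{Step 4: cost and interference.}
Under (c), for small $r$, we have $|\dot x|\le Cr^{-p}\rho$ on $r\le|x|\le2r$, so we may take $c(r)=r^{p+1}/C$.
Put $d_k=2^{-k/(p+2)}$.
For $k$ beyond a threshold that depends only on the environment, $(4\eps_k)^{1/p}\le d_k$ and $c(d_k)>2^{1-k}$.

Thus, if such a reliable stage $k$ selects a plan, its step S4 stays in $\{|x|\le2d_k\}$, and the next probe ends in $\{|x|\le3d_k\}$.
From there, some input costs at most $2(3d_k)^{1/p}$, and for large $k$ it stays in the ball of radius $2$.
By $(*)$, stage $k+1$ selects a plan and costs in total at most
\begin{equation}
\label{eqn:tail}
2(3d_k)^{1/p}+5\eps_{k+1}+2^{-k}.
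\end{equation}
This is summable in $k$, so $J<\infty$.

Now fix $x_0$ and $\eta>0$.
For large $k_0$, all stages are reliable.
By Lemma~\ref{lem:basic}(b) and $(*)$, the first one selects a plan and costs at most $V(x_0)+\eta+5\eps_{k_0}+2^{1-k_0}$.
The sum of \eqref{eqn:tail} over $k\ge k_0$ tends to zero.
Since $J\ge V(x_0)$, this proves 3).

Finally, suppose that the actor is as in 4) and that there are infinitely many stages.
In every late stage, it takes over at $|x|\le(4\eps_k)^{1/p}$.
Its entire remaining cost is then at most $(4\eps_k)^{1/p^2}<2^{-k}$, and the state stays near the origin.
No alarm fires, a contradiction.
\end{IEEEproof}

Condition (c) holds, for example, when $q$ is a positive definite quadratic form and the linearization is stabilizable.
The hypothesis of 4) holds when the actor settles on a locally Lipschitz, locally exponentially stabilizing policy that vanishes at zero.

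The individual readings need not be accurate if their errors are random.

\begin{cor}
Let the alarms be as above, and let each reading carry an error that, given the past, has mean zero and variance at most an unknown constant $\nu$.
Then one supervisor achieves 1), 4) and $J<\infty$ almost surely, under the respective conditions of Theorem~\ref{thm:sampled}.
\end{cor}

\begin{IEEEproof}
The responses of the members of $\K_k$ to $\pi_k$ are uniformly Lipschitz.
Replace each reading by the mean of $N_k\ge2^{k+2}|S_k|/\delta_k^2$ readings, taken in a preceding window on which these responses vary by at most $\delta_k/2$.
By Chebyshev's inequality, for large $k$, the probability that stage $k$ occurs and is unreliable is at most $\nu2^{-k}$.
By the Borel--Cantelli lemma, almost surely only finitely many stages are unreliable.
The proofs of the three assertions used nothing else about the readings.
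\end{IEEEproof}

\section{Discussion and implications}

It is natural to hope that smoothness, together with linear growth of the dynamics and quadratic growth of the value function as in \cite{note}, could replace quasianalyticity.
We now show that it cannot.
The obstruction applies to every agent, so no choice of robustifying term, network or learning rule avoids it.

\subsection{A counterexample}

Here agents may see the whole state, know the family of environments, and depend measurably on a random seed.

\begin{thm}
\label{thm:smooth}
Suppose that \eqref{eqn:qa} fails.
There is a family of well-posed environments with $n=4$, $\U=\R$ and $q(x)=|x|^2$ such that:
\begin{enumerate}[(a)]
\item $g$ is one constant vector, and $|f(x)|\le C|x|$ and $V(x)\le C|x|^2$ with a common constant $C$;
\item all members are of class $C\{M\}$, with a common bound on the index for the gauge $a(s)=s^2$;
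\item for every agent and every $R\ge1$, there is a member in which the trajectory from $x_0=(R,0,0,0)$ satisfies $|x(t)|\ge Re^t$ for all $t$, with probability at least $1-20/R$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Square, translate and rescale a compactly supported $C\{M\}$ function to get $\beta:\R\to[0,1]$ with $\beta(0)=1$ and support in $[-1,1]$.
For an orthonormal frame $O=(\omega_1,\omega_2,\omega)$ of $\R^3$, put
\[
b_O(z)=\beta(\omega_1^\top z)\,\beta(\omega_2^\top z).
\]
This function equals one on the axis $\R\omega$ and vanishes outside the tube $\{|z\times\omega|\le\sqrt2\}$.
With $x=(z,w)\in\R^3\times\R$, consider
\begin{equation}
\label{eqn:tube}
\begin{cases}
\dot z=(1-2b_O(z))\,z+\Omega(w)\times z,\\
\dot w=u,
\end{cases}
\end{equation}
where $\Omega(w)=(\beta(w-1),\beta(w+1),0)$.
Note that $\Omega(0)=0$ and $|\Omega|\le1$.
The drift has linear growth, and the Leibniz rule gives $|\partial^\alpha f(x)|\le(1+|x|)A^{|\alpha|+1}M_{|\alpha|}$ with $A$ independent of $O$.
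This yields (b).

We bound $V$.
The direction $\hat z=z/|z|$ obeys $\frac{\mathrm d}{\mathrm dt}\hat z=\Omega(w)\times\hat z$, and $|z|$ grows at most like $e^t$.
First bring $w$ to zero in unit time, at cost $O(|x_0|^2)$.
Choose $r_1>0$ with $b_O\ge3/4$ on $\{|z|\le r_1\}$.
If now $|z|\le r_1$, then $z$ decays exponentially under $u=0$.

Otherwise, we rotate.
Moving $w$ from $0$ to $\pm1$ at unit speed, holding it there for a time in $[0,2\pi)$ and moving it back realizes any prescribed rotation of $\hat z$ about the first or the second coordinate axis.
By the Euler decomposition, three such maneuvers put $z$ on $\R\omega$.
They take bounded time and cost $O(1+|z|^2)=O(|z|^2)$.
After that, $u=0$ gives $\dot z=-z$.
This proves (a) and well-posedness.

For (c), fix the seed.
Let $x^O$ be the trajectory in the member $O$, and let $t(O)$ be the first time it meets its own tube.
The drifts of two members $O,O'$ agree outside their two tubes.
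By causality and uniqueness, $x^O$ and $x^{O'}$ coincide up to time $\min\{t(O),t(O')\}$.
Hence the restrictions of all $x^O$ to $t\le t(O)$ are initial pieces of one curve.
Along this curve $|z(t)|=Re^t$, and $\hat z$ has speed at most one.
If $t(O)<\infty$, this curve meets the tube of $O$.

Draw $O$ uniformly, and put $R_j=Re^j$.
For $t\in[j,j+1]$, the direction $\hat z(t)$ stays within $1/R_j$ of a set of at most $2R_j$ unit vectors.
Meeting the tube during this interval forces $|v\times\omega|\le(1+\sqrt2)/R_j$ for one of these vectors $v$.
For a fixed unit vector $v$, the probability of $|v\times\omega|\le s$ is at most $s^2$.
Therefore
\[
\mathbb P\big(t(O)<\infty\big)\le\sum_{j\ge0}\frac{2(1+\sqrt2)^2}{Re^j}<\frac{20}R .
\]
Averaging over the seed and applying Fubini's theorem gives a member with the stated property.
\end{IEEEproof}

\begin{cor}
\label{cor:iff}
Let $\U=\R^m$, $m\ge1$.
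For well-posed environments \eqref{eqn:sys} of class $C\{M\}$ and unrestricted dimension, the following are equivalent:
\begin{enumerate}[(a)]
\item $M$ is quasianalytic;
\item for each $\eta>0$, one agent that observes only $y$ achieves \eqref{eqn:opt} in all of them;
\item for each gauge, one agent that uses only alarms and finitely many inexact readings per bounded time interval achieves $x(t)\to0$ in all those of finite index;
\item one randomized agent that observes the state keeps it bounded with probability at least $1/2$ in all those of finite index for $a(s)=s^2$.
\end{enumerate}
Each guarantee is required from every initial state.
\end{cor}

\begin{IEEEproof}
Theorem~\ref{thm:exact}, and Theorem~\ref{thm:sampled} with the zero actor, show that (a) implies (b) and (c).
In (d), the output $y$ is observed along with the state, so each of (b) and (c) implies (d).
If (a) fails, Theorem~\ref{thm:smooth} with $R>40$ contradicts (d).
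For $m>1$, add inputs that have no effect on the dynamics.
\end{IEEEproof}

\subsection{Issue with stochastic environments}

Random errors in the readings can be averaged out.
Noise in the dynamics has a different effect.
For a unit vector $\omega\in\R^2$, put $b_\omega(x)=\exp(-(\omega^\top x)^2)$, and let $x^\perp=(-x_2,x_1)$.
Consider
\begin{equation}
\label{eqn:sde}
\mathrm dX_t=\big[(1-2b_\omega(X_t))X_t+X_t^\perp U_t\big]\dd t+\sigma X_t\dd B_t,
\end{equation}
where $B_t$ is a scalar Brownian motion, $U_t\in\R$ and $\rho=|x|^2+u^2$.
The coefficients are entire and of linear growth in $x$.
The value function is now the infimum of the expected cost, and closed-loop solutions are assumed unique in law.

\begin{thm}
\label{thm:noise}
For $0\le\sigma\le1/2$, all environments \eqref{eqn:sde} satisfy $V(x)\le C|x|^2$ with an absolute constant $C$.
If $\sigma>0$, then for every randomized agent that observes the state exactly and continuously, and every $x_0\ne0$, there is an $\omega$ with
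\[
\mathbb P\big(|X_t|\to\infty\big)\ge1-\frac1{\sigma\sqrt{|x_0|}} .
\]
\end{thm}

\begin{IEEEproof}
The polar angle of $X_t$ has derivative $U_t$.
The generator maps $|x|^2$ to $(2-4b_\omega+\sigma^2)|x|^2$.
This is at most $-\frac34|x|^2$ on the ball $|x|\le1/2$ and on the line $\omega^\top x=0$, and at most $\frac94|x|^2$ everywhere.

Apply $U=0$ until the first time $\tau$ with $|X_\tau|\ge1/2$.
By It\^o's formula, the expected cost of waiting is at most $\frac43|x_0|^2$, and $\mathbb E[|X_\tau|^2;\tau<\infty]\le|x_0|^2$.
Then turn onto the line in unit time with $|U|\le\pi/2$, and apply $U=0$ afterwards.
The conditional expected cost of this is $O(|X_\tau|^2)$, which proves the first claim.

Now let $\sigma>0$.
Let $\mathbb P_\omega$ be the joint law of the seed and the trajectory, and let $\mathbb P_0$ be this law with $b_\omega$ replaced by zero.
The drifts differ by $\sigma X_t$ times the bounded process $2b_\omega(X_t)/\sigma$.
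By Girsanov's theorem, $\mathbb P_0$ is well defined, and on every finite horizon its relative entropy with respect to $\mathbb P_\omega$ is at most $2I_\omega/\sigma^2$, where
\[
I_\omega:=\mathbb E_0\int_0^\infty b_\omega(X_t)^2\dd t .
\]
By Pinsker's inequality, the two laws differ by at most $\sqrt{I_\omega}/\sigma$ in total variation on every finite horizon, and hence on the infinite horizon.

Under $\mathbb P_0$, whatever the agent does,
\[
|X_t|=|x_0|\exp\big((1-\sigma^2/2)t+\sigma B_t\big).
\]
Thus $|X_t|\to\infty$ almost surely, and $\mathbb E_0|X_t|^{-1}\le e^{-3t/4}/|x_0|$.
The average of $b_\omega(x)^2$ over $\omega$ is
\[
\frac2\pi\int_0^{\pi/2}e^{-2|x|^2\sin^2\varphi}\dd\varphi\le\frac{\sqrt{\pi/8}}{|x|},
\]
where we used $\sin\varphi\ge2\varphi/\pi$.
So the average of $I_\omega$ is at most $\frac43\sqrt{\pi/8}/|x_0|<1/|x_0|$.
Choose $\omega$ with $I_\omega\le1/|x_0|$.
\end{IEEEproof}

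For $\sigma=0$, Theorem~\ref{thm:exact} stabilizes the whole family \eqref{eqn:sde} at nearly optimal cost.
For $0<\sigma\le1/2$ and $|x_0|>\sigma^{-2}$, every agent has an unbounded fourth moment of the state in some member, by Fatou's lemma.
The moment bound assumed in \cite[Theorem~1(e)]{note} therefore cannot be secured by any agent from analyticity, linear growth and a quadratically bounded value function alone.

\section{Conclusion}

For deterministic well-posed control-affine environments, stabilizing reinforcement learning needs no model, no nominal stabilizer and no accuracy of the networks, provided that the regularity class is quasianalytic.
On the Denjoy--Carleman scale this condition is also necessary.
With Brownian noise in the dynamics, even analyticity is insufficient, and some further prior knowledge is unavoidable.

The positive results describe what is possible in principle.
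The sampled supervisor is obtained by compactness, and we give no bound on its sampling rate or computation.
We also leave open whether its gauge can be dropped, and whether the deterministic converse holds in dimensions below four.

\end{document}
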